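# A note on subset sizes in the Clustered Set Covering Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Clustered Set Covering Problem adds to Set Covering a fixed charge for every cluster of subsets that is used. Alfandari and Monnot approximated it within ratio $(1+\epsilon)\frac{e}{e-1}H(q)$, where $q$ is the largest number of elements covered by a cluster and $H(q)$ is the $q$-th harmonic number. We give a deterministic polynomial-time algorithm with ratio
$$\max\Big\{\ln q,\ \frac{e}{e-1}\ln\Delta\Big\}+1+\epsilon,$$
where $\Delta\le q$ is the largest size of a subset. The factor $\frac{e}{e-1}$ therefore disappears whenever $\Delta\le q^{1-1/e}$. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, the resulting coefficient of $\ln q$ is optimal on instances with $\Delta\le q^\theta$, for every fixed $\theta\in(0,1]$. For unrestricted $\Delta$, a second algorithm lowers the earlier ratio by $\frac1{e-1}\ln\ln q$.

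**Key-words:** Set Covering, Fixed Costs, Linear Programming, Rounding, Approximation.

## 1 Problem statement

An instance of the Set Covering Problem (SCP) consists of a ground set $C=\{1,\dots,n\}$ and subsets $S_1,\dots,S_m$ with positive rational costs $c_j$. One looks for a cheapest subcollection whose union is $C$. With $\Delta=\max_j|S_j|$, the greedy algorithm has ratio $H(\Delta)=\sum_{i\le\Delta}1/i$ [7]. Ratio $(1-\epsilon)\ln n$ is **NP**-hard to achieve [9, 10].

In Clustered-SCP, introduced by Alfandari and Monnot [1], the indices are divided into clusters $J_1,\dots,J_K$, and using any subset of cluster $k$ incurs a one-time charge $f_k\ge0$. The *value* of a cover is $F+W$, where the *fixed cost* $F$ is the sum of these charges and the *subset cost* $W$ is the sum of the chosen $c_j$. Throughout, we write
$$q=\max_k\Big|\bigcup_{j\in J_k}S_j\Big|,\qquad \kappa=\frac e{e-1}\approx1.582,$$
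and we assume $q\ge2$ and $0<\epsilon<1$.

The main theorem of [1] gives ratio $(1+\epsilon)\kappa H(q)$, and we know of no better published ratio in terms of $q$. The problem is also a case of Group Steiner Tree on trees of bounded depth. The general results for that problem [11, 12] concern the order of the ratio and do not improve this constant.

The bound of [1] takes no account of $\Delta$. Yet $\Delta$ is naturally much smaller than $q$: in the crew pairing application of [1], a pairing contains few flights, while a crew base reaches many. Our results are as follows.

* Clustered-SCP is approximable within ratio $\max\{\ln q,\kappa\ln\Delta\}+1+\epsilon$ (Corollary 9). The guarantee holds cluster by cluster, with the sizes that occur in an optimal solution.
* For every fixed $\theta\in(0,1]$, the coefficient $\max\{1,\kappa\theta\}$ of $\ln q$ is optimal on instances with $\Delta\le q^\theta$, unless $\mathbf{NP}\subseteq\mathbf{BPP}$ (Corollary 3). Under this assumption, ratio $(1+o(1))\ln q$ is attainable exactly when $\theta\le1-1/e$.
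* For $\theta=1$ this leaves room only in lower-order terms. There we obtain ratio $\kappa H(q)-(\kappa-1)H(\lceil\ln q\rceil)+\epsilon$ (Proposition 10), which for small $\epsilon$ is below the ratio of [1] for every $q$.

The first two results come from a finer statement that separates the two kinds of cost. Put
$$g(t)=1-e^{-t},\qquad G(a,b)=a\,g(b/a)\ \ (a>0,\ b\ge0),\qquad G(0,b)=0 .$$
The function $G$ is homogeneous of degree one and non-decreasing in each argument. It satisfies $G(a,a)=a/\kappa$ and $b-b^2/(2a)\le G(a,b)\le b$. Define
$$\Psi_\theta(F,W)=\inf\{\alpha F+\beta W:\ \alpha\ge1,\ \beta\ge0,\ G(\alpha,\beta)\ge\theta\}.\tag{1}$$
Suppose that $\Delta\le q^\theta$ and that some cover has fixed cost $F$ and subset cost $W$. Without knowing $F$ or $W$, our algorithm finds a cover of value at most $(1+\epsilon)(\Psi_\theta(F,W)\ln q+F+W)$. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, the coefficient $\Psi_\theta(F,W)$ is optimal for all fixed positive rationals $F,W$ (Theorem 2).

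The algorithm combines the tree rounding of Garg, Konjevod and Ravi [11] with alteration, that is, with a separate repair of each uncovered element [6, 16]. Compositions of $g$ appear in the analysis of multi-level facility location [4]. Hajiaghayi and Yun [12] use the related idea of discounting the last step of a path by the probability that it is still needed. Our key step, Lemma 5, gives each node of a repair path its own discount. This is why the ratio is a maximum of two logarithms and not their sum.

## 2 Some hardness results

We first show what can be hoped for. The reduction uses Feige's partition systems [10] in the form given by Moshkovitz [15], and samples elements as in Trevisan [17]. Composing such gadgets along the levels of a tree is an idea of [13, 14].

**Definition 1.** *A Label Cover instance consists of vertex sets $U,V$, an alphabet $\Sigma$, and a probability distribution on constraints $(u,v,\pi)$, where $u\in U$, $v\in V$ and $\pi$ is a partial map from $\Sigma$ to $\Sigma$. A labelling $\sigma$ satisfies $(u,v,\pi)$ if $\pi(\sigma(u))=\sigma(v)$. The value of the instance is the largest probability of satisfaction achieved by a labelling.*

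Dinur and Steurer [9, Corollary 1.4] proved that for every constant $c$, on instances of size $N$ with $|\Sigma|\le N$, it is **NP**-hard to distinguish value $1$ from value at most $(\log N)^{-c}$.

We normalize these instances. Repeat all constraints equally often, until their number $h$ lies in $[N,2N]$. Replace each $u\in U$ by as many copies as its degree, each inheriting all the constraints of $u$. Draw a constraint by choosing a uniform copy and then a uniform constraint of that copy. The value is unchanged, since a labelling of the copies is an average of labellings of the original instance. So we may assume that $|U|=h$, that $|\Sigma|\le h$, that $u$ is uniform in a random constraint, and that the value is either $1$ or at most $L^{-17}$, where $L=\lceil\ln^2h\rceil$. We take $h$ large.

Let $\Lambda=U\times\Sigma$ and $D=L^2$. Define a random set $B\subseteq\Lambda$ as follows. Draw $v$ from its marginal distribution. Conditionally on $v$, draw independent constraints $(u_l,v,\pi_l)$ for $l=1,\dots,D$. Draw a uniform map $\chi:\Sigma\to\{1,\dots,D\}$, and put
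$$B=\{(u_l,\tau):\ 1\le l\le D,\ \chi(\pi_l(\tau))=l\}.$$

**Lemma 1.** *The set $B$ has the following properties.*

1. *$\Pr[k\in B]\le1/h$ for every $k\in\Lambda$.*
2. *If the value is $1$, some $X^*\subseteq\Lambda$ of size $h$ always meets $B$.*
3. *If the value is at most $L^{-17}$, then for all $X\subseteq\Lambda$ with $|X|\le Lh$ and all $p\in[0,1]^X$,*
$$\mathbb E\prod_{k\in B\cap X}(1-p_k)\ \ge\ \Big(1-\frac4L\Big)\exp\Big(-\frac1h\sum_{k\in X}p_k\Big).$$

*Proof.* Each index $l$ contributes a given $k$ with probability at most $1/(hD)$, which gives item 1. For item 2, take a satisfying labelling $\sigma$ and $X^*=\{(u,\sigma(u)):u\in U\}$. The index $l=\chi(\sigma(v))$ contributes a member of $X^*$.

For item 3, assume first that all $p_k$ equal $1$. Write $|X|=\alpha h$, $X_u=\{\tau:(u,\tau)\in X\}$ and $Y_l=\pi_l(X_{u_l})$. Let $M=2D^2L$. By Markov's inequality, some $|X_{u_l}|$ exceeds $M$ with probability at most $DL/M=1/(2D)$.

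For $l\ne l'$, let $P$ be the probability that $Y_l\cap Y_{l'}\ne\emptyset$ and $|X_{u_l}|,|X_{u_{l'}}|\le M$. Label each $u$ by a uniform member of $X_u$. Independently, label each $v$ by drawing a constraint $(u',v,\pi')$ conditionally on $v$ and applying $\pi'$ to a uniform member of $X_{u'}$. Undefined labels are set arbitrarily. This labelling satisfies a random constraint with probability at least $P/M^2$, so $P\le M^2L^{-17}$.

Hence the event $\mathcal E$ that the $Y_l$ are pairwise disjoint has
$$\Pr[\mathcal E]\ge1-\frac1{2D}-\frac{D^2}2M^2L^{-17}\ge1-\frac1D .$$
Let $Z=\sum_l|Y_l|$, so that $\mathbb EZ\le D\alpha$. On $\mathcal E$, the probability over $\chi$ that $B$ misses $X$ is $(1-1/D)^Z\ge e^{-Z/(D-1)}$. Jensen's inequality, applied conditionally on $\mathcal E$, gives
$$\Pr[B\cap X=\emptyset]\ge\Big(1-\frac1D\Big)\exp\Big(-\frac{\alpha}{(1-1/D)^2}\Big)\ge\Big(1-\frac4L\Big)e^{-\alpha}.$$
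The last step uses $(1-1/D)^{-2}\le1+3/D$ and $\alpha\le L$.

For general $p$, form $X'$ by keeping each $k\in X$ independently with probability $p_k$. The expectation in item 3 equals $\Pr[B\cap X'=\emptyset]$, which is at least $(1-4/L)\,\mathbb Ee^{-|X'|/h}$. Another application of Jensen's inequality finishes the proof. $\square$

**Theorem 2.** *Fix $\theta\in(0,1]$, positive rationals $F,W$, and $\epsilon$. Consider the instances with $\Delta\le q^\theta$ that have a cover of fixed cost at most $F$ and subset cost at most $W$. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no randomized polynomial-time algorithm finds on all of them, with probability at least $2/3$, a cover of value at most $(1-\epsilon)\Psi_\theta(F,W)\ln q$. This remains true if $q$ is required to exceed any given constant.*

*Proof.* Choose positive integers $r,s$ with $(1-\epsilon)\theta<r/s<\theta$. Note that $r+1\le s$. From a Label Cover instance, we build a random instance with one cluster of charge $F/h$ for each $k\in\Lambda$. It has two types of elements, all generated independently.

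* There are $h^{s+1}$ elements of type 1. Each draws a set $B$. For every $k\in B$, the element forms a singleton subset of cost $W/h^{s+2}$ in cluster $k$.
* There are $h^{r+2}$ elements of type 2. Each draws $B$ and independent copies $B_k$ of it, for $k\in\Lambda$. For every $k'\in\Lambda$, cluster $k$ has a subset $S_{k,k'}$ of cost $(1-1/h)W/h^2$. It contains the element if and only if $k\in B$ and $k'\in B_k$.

By Lemma 1, a cluster covers at most $2h^s$ elements in expectation, and $\mathbb E|S_{k,k'}|\le h^r$. Chernoff and union bounds show that, with probability $1-o(1)$,
$$q\le3h^s\quad\text{and}\quad\Delta\le2h^r.\tag{2}$$

*Suppose that the value is $1$.* Take all $S_{k,k'}$ with $k,k'\in X^*$. For each element of type 1, add one singleton from a cluster of $X^*$. This is a cover with fixed cost at most $F$ and subset cost at most $W$. It uses at most $h$ clusters, so $q\ge h^s$.

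*Suppose that the value is at most $L^{-17}$.* A *pattern* is a set $X\subseteq\Lambda$ of clusters together with sets $X^k\subseteq\Lambda$ for $k\in X$. It records that the subsets $S_{k,k'}$ with $k'\in X^k$ are chosen. Write $|X|=\alpha h$ and $\sum_k|X^k|=\beta h^2$. Consider first the patterns with $\alpha,\beta\le L$. As $|\Lambda|\le h^2$, there are at most $e^{L^2h}$ such sets $X$ and at most $e^{L^2h^2}$ such patterns.

By Lemma 1, an element of type 1 lies in no cluster of $X$ with probability at least $e^{-\alpha}/2$. If $\alpha\le s\ln h-3\ln L$, then $X$ can cover all these elements with probability at most $e^{-L^3h/2}$.

For type 2, put $p_k=\Pr[B_k\cap X^k\ne\emptyset]$. We have $p_k\le g(|X^k|/h)+4/L$. Indeed, this follows from Lemma 1 if $|X^k|\le Lh$, and otherwise the right side exceeds $1$. By concavity of $g$,
$$\frac1h\sum_{k\in X}p_k\le G(\alpha,\beta)+4 .$$
The pattern misses an element of type 2 with probability $\mathbb E\prod_{k\in B\cap X}(1-p_k)$, which by Lemma 1 is at least $e^{-5-G(\alpha,\beta)}$. If $G(\alpha,\beta)\le r\ln h-3\ln L$, it covers all these elements with probability at most $\exp(-e^{-5}L^3h^2)$.

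By two union bounds, with probability $1-o(1)$ every cover with $\alpha,\beta\le L$ satisfies
$$\alpha\ge s\ln h-3\ln L\quad\text{and}\quad G(\alpha,\beta)\ge r\ln h-3\ln L .$$
Since $s\theta>r$, multiplying $(\alpha,\beta)$ by $\theta/(r\ln h-3\ln L)$ gives a pair that is feasible in (1). The value of the cover is at least $(1-1/h)(\alpha F+\beta W)$. Under (2), it is therefore at least
$$\Big(\frac r{s\theta}-o(1)\Big)\Psi_\theta(F,W)\ln q>(1-\epsilon)\Psi_\theta(F,W)\ln q .$$
A cover with $\alpha>L$ or $\beta>L$ has value $\Omega(\ln^2h)$, which also exceeds this bound.

To decide Label Cover, reject if the instance has no cover, violates (2), or has $q<h^s$. Otherwise $\Delta\le2h^r\le q^\theta$. Run the supposed algorithm, and accept if it returns a cover of value at most $(1-\epsilon)\Psi_\theta(F,W)\ln q$. The acceptance probability is at least $2/3-o(1)$ in the first case and $o(1)$ in the second. $\square$

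**Corollary 3.** *Fix $\theta\in(0,1]$ and $\epsilon$. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, Clustered-SCP with $\Delta\le q^\theta$ is not approximable in polynomial time within ratio $(1-\epsilon)\max\{1,\kappa\theta\}\ln q+O(1)$.*

*Proof.* By Theorem 2, it suffices to show that the supremum of $\Psi_\theta(F,1)/(F+1)$ over rational $F>0$ is at least $\max\{1,\kappa\theta\}$. It is at least $1$ because $\Psi_\theta(F,1)\ge F$.

Next, the tangent to $g$ at $1$ gives $g(t)\le(e-2+t)/e$. So every pair feasible in (1) satisfies $(e-2)\alpha+\beta\ge e\theta$. Hence $\Psi_\theta(F,1)\ge e\theta$ for $F\ge e-2$, and we let $F$ decrease to $e-2$. $\square$

The matching algorithm works on an auxiliary forest, which is the subject of the next section.

## 3 Approximation of the Nested Covering Problem

**Definition 2.** *In the Nested Covering Problem (NCP), we are given a rooted forest in which each node $v$ has a cost $c_v\ge0$ and a possibly empty set $S_v\subseteq C$. These sets together cover $C$. A cover is a node set $T$ that is closed under taking parents and satisfies $\bigcup_{v\in T}S_v=C$. Its cost is $c(T)=\sum_{v\in T}c_v$.*

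This is Group Steiner Tree on trees, with the costs placed on nodes. Let $N_v$ be the subtree rooted at $v$, including $v$.

Our algorithm also receives a rational *rate* $t_v>0$ for each node. We require $t_v\le1$ when $v$ is neither a root nor a leaf. For $u\in N_v$, define
$$\lambda(u,u)=t_u,\qquad\lambda(v,u)=t_v\,g(\lambda(w,u))\quad\text{if $w$ is the child of $v$ with $u\in N_w$.}$$
Let $\lambda_u=\lambda(v,u)$, where $v$ is the root above $u$. Let $\mu_u$ be the product of the rates on the path from that root to $u$, both ends included. Let $R$ be the largest rate of a root, rounded up to an integer.

Choose rationals $\omega_v$ with $e^{-\lambda_v}\le\omega_v\le(1+\epsilon)e^{-\lambda_v}$. We use variables $x_v$ for the nodes and $z_{iw}$ for the pairs with $i\in S_w$. Writing $Z_{iv}=\sum_{w\in N_v}z_{iw}$, consider the linear program
$$\begin{aligned}
\text{Minimize}\quad&\sum_vc_v\Big(\mu_vx_v+\omega_v\sum_{i\in C}Z_{iv}\Big)&&&&(3)\\
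\text{s.t.}\quad&\textstyle\sum_wz_{iw}=1&&\text{for all }i,&&(4)\\
&Z_{iv}\le x_v&&\text{for all }i,v,&&(5)\\
&x_w\le x_v&&\text{for every child $w$ of $v$},&&(6)\\
&0\le x_v\le1,\quad z_{iw}\ge0.&&&&(7)
\end{aligned}$$

For an element $i$, let $d_i$ be the least total cost of a path from a root to a node whose set contains $i$. Let $d_i(v)$ be the least cost of a downward path from $v$ to such a node, not counting $c_v$. It is infinite if there is no such path. The *repair cost* of $i$ for a parent-closed set $T$ is
$$\rho_i(T)=\min\Big\{d_i,\ \min_{v\in T}d_i(v)\Big\}.$$

> **Begin** / Algorithm ROUND-AND-REPAIR /
>
> 1. Solve (3)–(7) and discard the nodes with $x_v=0$.
> 2. **For** each of $R$ independent rounds **do**
>    * pick each root $v$ independently with probability $t_vx_v/R$;
>    * going downwards, pick each child $w$ of a picked node $v$ independently with probability $\min\{1,t_wx_w/x_v\}$.
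> 3. $T\leftarrow$ the set of nodes picked in at least one round.
> 4. **Output** $T$ together with a path attaining $\rho_i(T)$ for each $i\in C$.
>
> **End**

The first lemma bounds the probability of missing a set of nodes that may lie at different depths.

**Lemma 4.** *Let $\zeta_u\ge0$ be node weights with $\sum_{u\in N_v}\zeta_u\le x_v$ for all $v$. Then $T$ contains no node of positive weight with probability at most $\exp(-\sum_u\zeta_u\lambda_u)$.*

*Proof.* Let $p_v$ be the probability that a round picks a node of positive weight in $N_v$, given that it picks $v$. We show, from the leaves upwards, that
$$t_vx_vp_v\ge\sum_{u\in N_v}\zeta_u\lambda(v,u).\tag{8}$$
If $\zeta_v>0$, then $p_v=1$, and (8) holds because $\lambda(v,u)\le t_v$.

Suppose that $\zeta_v=0$. Given that $v$ is picked, the subtree of a child $w$ yields no node of positive weight with probability
$$1-\min\{1,t_wx_w/x_v\}\,p_w\le\exp(-t_wx_wp_w/x_v).$$
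This is clear if $t_wx_w\le x_v$. Otherwise $t_w>1$ by (6), so $w$ is a leaf and $p_w\in\{0,1\}$, and the inequality holds for both values. By independence and induction,
$$p_v\ \ge\ g\Big(\sum_w\sum_{u\in N_w}\frac{\zeta_u}{x_v}\lambda(w,u)\Big)\ \ge\ \sum_w\sum_{u\in N_w}\frac{\zeta_u}{x_v}\,g(\lambda(w,u)).$$
The second step holds because $g$ is concave, $g(0)=0$, and the coefficients $\zeta_u/x_v$ sum to at most $1$. Multiplying by $t_vx_v$ gives (8).

The probability in the statement equals $\prod_{v\text{ root}}(1-t_vx_vp_v/R)^R$. By (8), it is at most $\exp(-\sum_u\zeta_u\lambda_u)$. $\square$

**Lemma 5.** *For every element $i$, we have $\mathbb E\,\rho_i(T)\le\sum_vc_vZ_{iv}\,e^{-\lambda_v}$.*

*Proof.* Fix $0\le r<d_i$. For each $w$ with $z_{iw}>0$, walk from $w$ towards its root and add up the node costs, starting with $c_w$. Let $w(r)$ be the first node at which the sum exceeds $r$. It exists because the whole path costs at least $d_i$. By its choice, $d_i(w(r))\le r$. So if $\rho_i(T)>r$, then $T$ contains none of the nodes $w(r)$.

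Put $\zeta_u=\sum_{w:\,w(r)=u}z_{iw}$. If $w(r)\in N_v$, then $w\in N_v$. Hence $\sum_{u\in N_v}\zeta_u\le Z_{iv}\le x_v$. By Lemma 4, constraint (4) and convexity of the exponential,
$$\Pr[\rho_i(T)>r]\le\exp\Big(-\sum_wz_{iw}\lambda_{w(r)}\Big)\le\sum_wz_{iw}\,e^{-\lambda_{w(r)}}.$$
For given $v$ and $w\in N_v$, the values of $r$ with $w(r)=v$ form an interval of length at most $c_v$. Since $\rho_i(T)\le d_i$, we get
$$\mathbb E\,\rho_i(T)=\int_0^{d_i}\Pr[\rho_i(T)>r]\,dr\le\sum_wz_{iw}\sum_{v:\,w\in N_v}c_ve^{-\lambda_v}=\sum_vc_vZ_{iv}e^{-\lambda_v}.\qquad\square$$

**Theorem 6.** *In deterministic time polynomial in the input size, $R$ and $1/\epsilon$, one can find an NCP cover with the following property. Let $T^*$ be any cover, assign each element to a node of $T^*$ whose set contains it, and let $n_v$ be the number of elements assigned within $N_v$. Then the cover found costs at most*
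$$(1+\epsilon)\sum_{v\in T^*}c_v\big(\mu_v+n_ve^{-\lambda_v}\big).\tag{9}$$

*Proof.* The output of ROUND-AND-REPAIR is a cover of cost at most $\Phi=c(T)+\sum_i\rho_i(T)$. A round picks $v$ with probability at most $\mu_vx_v/R$, so $\mathbb E\,c(T)\le\sum_vc_v\mu_vx_v$. With Lemma 5, this shows that $\mathbb E\Phi$ is at most the optimum of (3)–(7). The indicator vectors of $T^*$ and of its assignment are feasible for this program, and their objective value is at most (9).

We remove the randomness by conditional expectations; see [5] for an earlier derandomization of tree rounding. Use one independent coin per node and round, so that a node is picked when all coins on its root path succeed. Suppose that some coins have been fixed. For any node set $A$, the conditional probability of $T\cap A=\emptyset$ is computed exactly by one bottom-up pass per round, on rationals of polynomial length.

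Taking singletons for $A$ gives the conditional expectation of $c(T)$. For $r<d_i$, the event $\rho_i(T)>r$ says that $T$ misses $\{v:d_i(v)\le r\}$, and only linearly many such sets occur for each $i$. So the conditional expectation of $\Phi$ is computable in polynomial time. We fix the coins one at a time without increasing it. $\square$

A first consequence concerns clusters nested to any depth. Let roots have depth $0$, and let $q_\ell\in\{1,\dots,n\}$ bound $|\bigcup_{u\in N_v}S_u|$ for all nodes $v$ of depth $\ell$. Put $\gamma_0=1$ and $\gamma_{\ell+1}=g(\gamma_\ell)$.

**Corollary 7.** *On forests of any depth, NCP is approximable within ratio $\max_\ell(\ln q_\ell)/\gamma_\ell+1+\epsilon$ in deterministic time polynomial in the input size and $1/\epsilon$.*

*Proof.* Give the roots a positive rational rate $a$ that exceeds the maximum in the statement by at most $\epsilon/2$. Give all other nodes rate $1$. At depth $\ell$ we have $\mu_v=a$ and $\lambda_v=a\gamma_\ell\ge\ln n_v$, so each parenthesis in the sum (9) is at most $a+1$. Since $g(t)\ge t/(1+t)$, we have $1/\gamma_\ell\le\ell+1$, so $a$ is polynomially bounded. Apply Theorem 6 with precision $\epsilon/(2a+2)$. $\square$

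## 4 Approximation of Clustered-SCP

The best rates depend on the unknown optimal solution, and they may differ from one cluster or subset to another. We therefore offer each cluster and each subset at every rate of a grid, and let the linear program choose. Put $\eta=1/\lceil7/\epsilon\rceil$ and $A=n^2/\eta$.

> **Begin** / Algorithm MULTI-RATE-COVER /
>
> 1. **For** each cluster $k$ and each $a\in\{\eta,2\eta,\dots,A\}$ **do**
>    * create a root $(k,a)$ with cost $f_k$, the empty set, and rate $a$;
>    * for each $j\in J_k$ and $b\in\{\eta,2\eta,\dots,n\}$, give this root a child $(j,a,b)$ with cost $c_j$, set $S_j$, and rate $b/a$.
> 2. Apply Theorem 6 to this forest with precision $\eta$.
> 3. **Output** the subsets $S_j$ of which some copy was selected.
>
> **End**

To state the guarantee, let $\mathcal S^*$ be any cover. Assign each element to one subset of $\mathcal S^*$ containing it, and drop the subsets that receive nothing. Let $K^*$ index the clusters still used, and let $J_k^*$ index the remaining subsets of cluster $k$. Let $\nu_j\ge1$ be the number of elements assigned to $S_j$, and put
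$$n_k=\sum_{j\in J_k^*}\nu_j\le q,\qquad\Delta_k=\max_{j\in J_k^*}\nu_j\le\Delta,\qquad O_k=f_k+\sum_{j\in J_k^*}c_j .$$

**Theorem 8.** *MULTI-RATE-COVER is deterministic and runs in time polynomial in the input size and $1/\epsilon$. For every cover $\mathcal S^*$, every assignment, and all reals $a_k,b_j\ge0$, the value of its output is at most*
$$(1+\epsilon)\sum_{k\in K^*}\Big(f_k\big[a_k+n_ke^{-a_k}\big]+\sum_{j\in J_k^*}c_j\big[b_j+\nu_je^{-G(a_k,b_j)}\big]\Big).\tag{10}$$

*Proof.* The forest has polynomial size and $R=A$, which gives the running time. The value of the output is at most the cost of the NCP cover found in step 2.

We move the parameters onto the grids in three steps.

* If $b_j>n$, replace it by $0$. Its square bracket becomes $\nu_j\le n$, so it decreases.
* If $a_k>A$, replace it by $A$. The bracket of $f_k$ decreases, because $a+n_ke^{-a}$ is increasing for $a\ge\ln n_k$. Moreover,
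$$G(A,b_j)\ge b_j-\frac{n^2}{2A}\ge G(a_k,b_j)-\frac\eta2 .$$
So the bracket of $c_j$ grows by a factor of at most $e^{\eta/2}\le1+\eta$.
* Round each parameter up to a positive multiple of $\eta$. As $G$ is monotone, each bracket grows by at most $\eta$. Every bracket is at least $1$, since $G(a,b)\le b$ and $t+e^{-t}\ge1$. So this step also loses a factor of at most $1+\eta$.

With the new parameters, let $T^*$ consist of the roots $(k,a_k)$ and the leaves $(j,a_k,b_j)$, for $k\in K^*$ and $j\in J_k^*$. It is an NCP cover. Such a root has $\mu=\lambda=a_k$, and such a leaf has $\mu=b_j$ and $\lambda=G(a_k,b_j)$. Theorem 6 now gives (10), because $(1+\eta)^3\le1+7\eta\le1+\epsilon$. $\square$

**Corollary 9.** *When run with precision $\epsilon/(2n)$, MULTI-RATE-COVER has the following guarantees.*

1. *For every cover and assignment, the output has value at most*
$$\sum_{k\in K^*}\big(\max\{\ln n_k,\kappa\ln\Delta_k\}+1+\epsilon\big)\,O_k .$$
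*In particular, Clustered-SCP is approximable within ratio $\max\{\ln q,\kappa\ln\Delta\}+1+\epsilon$.*
2. *If $\Delta\le q^\theta$ and some cover has fixed cost $F$ and subset cost $W$, the output has value at most $(1+\epsilon)\big(\Psi_\theta(F,W)\ln q+F+W\big)$.*

*Proof.* For item 1, take $a_k=\max\{\ln n_k,\kappa\ln\Delta_k\}$, and $b_j=a_k$ for $j\in J_k^*$. Then $G(a_k,b_j)=a_k/\kappa\ge\ln\nu_j$, so every bracket of cluster $k$ in (10) is at most $a_k+1$. Since $a_k+1\le2n$, the precision adds at most $\epsilon$ to it.

For item 2, let $(\alpha,\beta)$ be feasible in (1), and take $a_k=\alpha\ln q$ and $b_j=\beta\ln q$. Then $a_k\ge\ln n_k$ and $G(a_k,b_j)\ge\theta\ln q\ge\ln\nu_j$. The two kinds of bracket are thus at most $\alpha\ln q+1$ and $\beta\ln q+1$. Take the infimum over $(\alpha,\beta)$. $\square$

For example, suppose that $\Delta\le\sqrt q$. The ratio is then $\ln q+1+\epsilon$, against about $1.58\ln q$ in [1]. If, in addition, an optimal cover has $F=W$, the pair $(\alpha,\beta)=(1,\ln2)$ shows that for small $\epsilon$ the same algorithm has ratio at most $0.85\ln q+O(1)$.

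It remains to treat $\Delta$ close to $q$. Here we strengthen the greedy algorithm of [1] by colour-coding [2], which Bläser [3] applied to partial covers. Saving the last terms of the harmonic sum by exact computation is in the spirit of [8].

**Proposition 10.** *Let $s=\lceil\ln q\rceil$. Clustered-SCP is approximable within ratio $\kappa H(q)-(\kappa-1)H(s)+\epsilon$ in deterministic time polynomial in the input size and $1/\epsilon$.*

*Proof.* Let $U$ be the set of uncovered elements. The *cover ratio* of a subcollection of cluster $k$ is its cost, including $f_k$, divided by the number of elements of $U$ that it covers. While $U\neq\emptyset$, we generate two kinds of candidates in each cluster that meets $U$.

* By [1, Theorem 5], a subcollection whose cover ratio is within $(1+\epsilon')\kappa$ of the minimum can be found in time polynomial in the input size and $1/\epsilon'$. We take $\epsilon'=\epsilon/(2n)$.
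* For each $t\le\min\{s,|U|\}$, one can list in time $2^{O(t)}n^{O(1)}$ colourings of $U$ with $t$ colours, such that every $t$-element subset is coloured injectively by one of them [2]. For each colouring, dynamic programming over sets of colours finds a cheapest subcollection meeting all $t$ colours, if there is one.

This takes polynomial time, since $s\le1+\ln n$. We add a candidate of least cover ratio and charge that ratio to each newly covered element. The value of the final cover is at most the sum of the charges.

Fix an optimal cover with an assignment, and let $k\in K^*$. Order its $n_k$ elements by the time at which they are covered. Just before the $t$-th element from the end is covered, at least $t$ of them belong to $U$. The first kind of candidate bounds its charge by $(1+\epsilon')\kappa O_k/t$. If $t\le s$, some colouring is injective on $t$ of these elements, and the second kind bounds the charge by $O_k/t$. The elements of cluster $k$ are therefore charged at most
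$$\big(H(s)+(1+\epsilon')\kappa(H(q)-H(s))\big)\,O_k .$$
Sum over $k$ and use $\epsilon'\kappa H(q)\le\epsilon$. $\square$

Since $H(s)\ge\ln\ln q+\frac12$, the choice $\epsilon=\frac14$ gives a ratio of at most $\kappa H(q)-\frac1{e-1}\ln\ln q$.

## 5 Conclusion

In Clustered-SCP, the factor $e/(e-1)$ need only multiply $\ln\Delta$, while $\ln q$ appears with coefficient $1$. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, the best polynomial-time coefficient of $\ln q$ on instances with $\Delta\le q^\theta$ is $\max\{1,\frac e{e-1}\theta\}$ for every fixed $\theta\in(0,1]$. Under the same assumption, one algorithm attains the best coefficient for every fixed positive rational proportion between the two kinds of cost.

The lower-order terms remain open. In particular, we do not know whether the saving of $\frac1{e-1}\ln\ln q$ in Proposition 10 can be increased.

## References

[1] L. Alfandari and J. Monnot. A note on the Clustered Set Covering Problem. *Discrete Applied Mathematics* 164 (2014) 13-19.

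[2] N. Alon, R. Yuster and U. Zwick. Color-coding. *J. of the ACM* 42 (1995) 844-856.

[3] M. Bläser. Computing small partial coverings. *Information Processing Letters* 85 (2003) 327-331.

[4] J. Byrka and B. Rybicki. Improved LP-rounding approximation algorithm for $k$-level uncapacitated facility location. *Proc. ICALP* (2012).

[5] M. Charikar, C. Chekuri, A. Goel and S. Guha. Rounding via trees: deterministic approximation algorithms for group Steiner trees and $k$-median. *Proc. STOC* (1998).

[6] C. Chekuri and K. Quanrud. On approximating (sparse) covering integer programs. *Proc. SODA* (2019). arXiv:1807.11538.

[7] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.* 4 (1979) 233-235.

[8] M. Cygan, Ł. Kowalik and M. Wykurz. Exponential-time approximation of weighted set cover. *Information Processing Letters* 109 (2009) 957-961.

[9] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *Proc. STOC* (2014). arXiv:1305.1979.

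[10] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. of the ACM* 45 (1998) 634-652.

[11] N. Garg, G. Konjevod and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. of Algorithms* 37 (2000) 66-84.

[12] M. Hajiaghayi and C. Yun. Tight approximation bounds for Group Steiner Tree and Directed Steiner Tree. arXiv:2612.22610 (2026).

[13] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *Proc. STOC* (2003).

[14] R. Krishnaswamy and M. Sviridenko. Inapproximability of the multi-level uncapacitated facility location problem. *Proc. SODA* (2012).

[15] D. Moshkovitz. The Projection Games Conjecture and the NP-hardness of $\ln n$-approximating Set-Cover. *Theory of Computing* 11 (2015) 221-235.

[16] A. Srinivasan. New approaches to covering and packing problems. *Proc. SODA* (2001).

[17] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *Proc. STOC* (2001).
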